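# The Price of MIR Exploration with Noisy Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system is *mechanism-informed individually rational* (MIR) if every lottery it offers is at least as good as the agent's default arm, given all the system knows. Bahar et al. [1, 2] design optimal MIR mechanisms when one pull reveals an arm's value, and leave stochastic rewards open. We determine the asymptotic price of MIR in that setting, for arbitrary independent priors and arbitrary noise, under mild regularity conditions. With $n$ copies of any instance, the least probability that learning stops is $\Phi^{n}e^{o(n)}$, where $\Phi$ is given by one-arm stopping problems. The lost welfare has the same exponent whenever some arm cannot be ruled out by finitely many observations. A mechanism that prices arms by how many similar arms it holds comes arbitrarily close to this exponent. We also show that MIR is almost insensitive to noise. Suppose that rewards are $\pm1$ and each arm is better or worse than the default by $\Delta$, with equal probability. Nearly first-best welfare becomes attainable at a sharp threshold of $(2.43\ldots+o(1))\ln\ln(1/\Delta)$ arms, where the constant comes from the Airy function. Under the ex-post version of the guarantee, $\Omega(1/\Delta)$ arms are necessary.

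## 1 Introduction

A recommender system learns by sending some users to options that it currently considers inferior. Work on incentivized exploration [9, 10] shows how private information lets the system persuade users to go along. Bahar et al. [1] ask the system to promise more. Each user's lottery over arms must be at least as good as her default arm, when evaluated with the system's own information. This is the MIR constraint.

The promise can end learning. Once every arm looks worse than the default, only the default may be offered, and no new data arrive. A MIR mechanism must therefore use arms that look good to pay for exploring arms that look bad, before the former run out.

For *static* rewards, which are revealed by one pull, this planning problem has an exponential-time solution [1], and a near-linear one if the priors are stochastically ordered [2]. Both rely on the fact that a single good observation pays for all future exploration. Noise removes that fact. An arm may cross the default many times, paying for exploration at some times and consuming it at others, and no finite record need make it safe. Bahar et al. [2, Section 6] propose this setting as future work. We ask how much welfare MIR costs in it, and whether MIR still permits learning when each user's feedback is almost pure noise.

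### 1.1 Our Contribution

We attach to each arm $a$ and each multiplier $\gamma\ge0$ a one-arm stopping problem with value $\varphi_\gamma(a)$. For an instance $A$, let $\Phi(A)=\sup_\gamma\prod_{a\in A}\varphi_\gamma(a)$.

**Theorem (informal version of Theorem 1).** *Every MIR mechanism stops learning with probability at least $\Phi(A)$. For $n$ copies of $A$, the best probability is $\Phi(A)^ne^{o(n)}$. If some arm has inconclusive feedback, the welfare lost to MIR has the same exponent.*

No stochastic order or conjugacy is needed. The theorem covers Beta–Bernoulli arms, Gaussian arms, and any fixed mix of finitely many types. The stopping problem lets an arm's surplus be spent at any time, whereas MIR requires balance in every round. The main point of the theorem is that this restriction does not change the exponent.

Our second result concerns high noise and few arms. Let $\mathrm{Ai}$ be the Airy function, and let
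$$\rho=\mathrm{Ai}(0)/\max_y\mathrm{Ai}(y)=0.6627\ldots$$

**Theorem (informal version of Theorem 2).** *Consider $K$ arms with $\pm1$ rewards whose means are independently $\pm\Delta$ with equal probability. As $\Delta\to0$, the optimal MIR welfare jumps from a vanishing fraction of first-best to almost all of it at $K=\ln\ln(1/\Delta)/\ln(1/\rho)$.*

A mechanism that never pulls an arm it believes inferior to the default, such as the greedy mechanism, needs $K=\Omega(1/\Delta)$. Thus, evaluating the guarantee before the lottery is drawn gives a doubly exponential improvement in the number of arms required.

### 1.2 Related Work

We take the model and the two-arm zero-mean portfolios from Bahar et al. [1, 2], whose results concern static rewards. Banihashem et al. [3] bound the probability that myopic agents stop learning, and Bayati et al. [4] show that greedy play benefits from many arms. Conservative bandits [16] and survival bandits [12] constrain cumulative reward, so surplus can be saved for later. Riou et al. [12] determine ruin probabilities in a frequentist model of this kind.

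Several of our tools have classical sources. Decoupling arms by a multiplier is due to Whittle [15]. The asymptotic optimality results for that relaxation in [14, 17] concern additive rewards and typical trajectories, whereas our objective is determined by exponentially rare trajectories. Multiplicative one-arm problems appear in risk-sensitive bandits [5], and our martingale bound resembles Lundberg's inequality.

The factor $(1+\gamma\mu)^{-1}$ that we use is the Laplace transform of an exponential lifetime. Kaminsky et al. [8] used such lifetimes to prove an order invariance for duels, which is the phenomenon behind the Equivalence Lemma of [2]. Pricing by queue lengths follows backpressure [13], and weighted sums of exponential test functions are used in rare-event analysis [6]. The connection between Airy functions and areas under random walks is surveyed in [7].

## 2 Problem Statement

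There is a set $A$ of $K$ arms and a default arm $a_0$ with reward $0$. Each $a\in A$ has an unknown reward distribution with mean $X(a)$. These distributions are drawn independently from known priors, and pulls return independent samples. Static rewards are the case of point masses.

**Assumption 1.** For every $a\in A$, $\Pr(X(a)=0)=0$, and a reward of $a$ has finite moments of all orders under the prior.

The *state* $s$ of an arm consists of its prior and its observed rewards. We identify $a$ with its initial state. Let $\mu(s)$ be the posterior mean, and let $Pf(s)$ be the expectation of $f$ at the state reached by one more pull.

We may draw each arm's rewards in advance on a *tape*. The states $s_0,s_1,\ldots$ along the tape satisfy $\mu(s_k)\to X(a)$ almost surely. At any stopping time of the mechanism, the unread parts of the tapes are conditionally independent and have their posterior laws.

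In round $t$, the mechanism selects a *portfolio* $p^t$, a distribution over $A\cup\{a_0\}$. Nature draws an arm from it, and the agent pulls that arm. Write $s_a$ for the current state of $a$.

**Definition 1 (MIR).** A mechanism is MIR if $\sum_{a\in A}p^t(a)\mu(s_a)\ge0$ in every round. It is *ex-post* MIR if it never pulls an arm with $\mu(s_a)<0$.

The social welfare $SW_T$ is the expected average reward over $T$ rounds. Let $\mathrm{OPT}_T$ be its supremum over MIR mechanisms, and let $\mathrm{OPT}_\infty=\lim_T\mathrm{OPT}_T$. Without the constraint, the long-run optimum is $\mathbb E[M]$, where $M=\max\{0,\max_aX(a)\}$. The *price of MIR* is
$$\mathrm{Price}(A)=\mathbb E[M]-\mathrm{OPT}_\infty .$$
We write $nA$ for the instance made of $n$ independent copies of $A$.

### 2.1 Failure and Social Welfare

A mechanism *fails* if it pulls arms of $A$ only finitely often. Let $\mathrm{Fail}(A)$ be the infimum of the failure probability over MIR mechanisms. A mechanism is *stuck* if all posterior means are negative. A stuck MIR mechanism fails.

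Let $g(s)$ be the probability that a tape started at $s$ ever has a negative posterior mean, including at $s$ itself. Thus $g=1$ where $\mu<0$, and $g=Pg$ elsewhere.

Our mechanisms end by switching to the following rule, called FINISH. If stuck, select $a_0$. Otherwise, spread weight $\epsilon_t$ uniformly over $A$ and put the remaining weight on an arm of highest posterior mean. Here $\epsilon_t$ is the largest number in $[0,1/(2t)]$ that satisfies MIR. Call a MIR mechanism *regular* if it switches to FINISH at an almost surely finite stopping time.

**Lemma 1.** *Given the states at its switch, a regular mechanism fails with probability at most $\prod_ag(s_a)$. Its welfare converges to $\mathbb E[M;\text{no failure}]$. Moreover, $\mathrm{OPT}_\infty$ exists, and $\mathrm{Price}(A)$ is the infimum of $\mathbb E[M;\text{failure}]$ over regular mechanisms.*

The proof is in Appendix A.

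### 2.2 Example

Let $A$ contain two static arms with values $\pm1$ and means $1/2$ and $-1/2$. In $nA$, all arms are bad with probability $(3/16)^n$. The best ex-post mechanism fails with probability $(1/4)^n$. An optimal MIR mechanism for one copy mixes the two arms equally and fails with probability $7/32$, so treating the copies separately gives $(7/32)^n$. We will see that the optimal base is $1/5$.

## 3 An Auxiliary Stopping Problem

Fix $\gamma\ge0$. Put $\varphi^0_\gamma=g$ and
$$\varphi^{L+1}_\gamma(s)=\min\Big\{g(s),\ \frac{P\varphi^L_\gamma(s)}{1+\gamma\mu(s)}\Big\},$$
omitting the second option when $1+\gamma\mu(s)\le0$. These functions decrease to a solution $\varphi_\gamma$ of the same equation. Equivalently,
$$\varphi_\gamma(s)=\inf_\tau\ \mathbb E_s\Big[g(s_\tau)\prod_{k<\tau}\frac1{1+\gamma\mu(s_k)}\Big],$$
over bounded stopping times that keep all denominators positive. Pulls above the default reduce the cost, and pulls below it increase the cost. Define
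$$\Phi(A)=\sup_{\gamma\ge0}\prod_{a\in A}\varphi_\gamma(a).$$
Clearly $\Phi(nA)=\Phi(A)^n$.

For a static arm with $1+\gamma\mu(a)>0$, we have $\varphi_\gamma(a)=\min\{1,\Pr(X(a)<0)/(1+\gamma\mu(a))\}$. In Subsection 2.2, the product is largest at $\gamma=1/2$, where it equals $1/5$.

**Observation 1.** *Suppose that $0\le f\le1$ and $Pf\ge(1+\gamma\mu)f$. Then $V=\prod_af(s_a)$ is a submartingale under every MIR mechanism.*

Indeed, the expectation of $V$ after a round is at least $V\cdot(1+\gamma\sum_ap^t(a)\mu(s_a))\ge V$.

**Proposition 1.** *For every instance, $\mathrm{Fail}(A)\ge\Phi(A)$.*

*Proof.* Apply Observation 1 to $f=\varphi_\gamma$. It suffices to show that $V\to0$ almost surely when the mechanism does not fail.

By the conditional Borel–Cantelli lemma, an arm is pulled infinitely often exactly when $\sum_tp^t(a)=\infty$. Suppose that such arms exist and all have $X(a)<0$. Then $\sum_t\sum_ap^t(a)\mu(s_a)=-\infty$, contradicting MIR. Hence some arm with $X(a)>0$ is pulled infinitely often.

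Along its tape, for $k\ge m$, we have $g(s_k)\le\Pr(\mu(s_j)<0\text{ for some }j\ge m\mid s_k)$. By Lévy's zero-one law, the right side converges to the indicator of that event. On $\{X(a)>0\}$, the indicator is zero for large $m$. Therefore $V\le g(s_a)\to0$. ∎

## 4 From the Stopping Problem to the Optimal Exponent

Call an arm *inconclusive* if $\Pr(X(a)>0\mid s_k)>0$ almost surely for every $k$. This holds for Gaussian priors with Gaussian noise, and for Beta–Bernoulli arms whose rewards are measured relative to a default in $(0,1)$.

**Theorem 1.** *Fix any instance $A$ satisfying Assumption 1, and let $\Phi=\Phi(A)$.*

1. *For every $\varepsilon>0$ there is $C$ such that, for all $n$,*
$$\Phi^n\le\mathrm{Fail}(nA)\le C(\Phi+2\varepsilon)^n.$$
*Algorithm 1 achieves the upper bound. Before switching to FINISH, it takes $O(n)$ steps in expectation, each solving at most one linear program of size independent of $n$.*
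2. *If some arm of $A$ is inconclusive, then $\mathrm{Price}(nA)^{1/n}\to\Phi$.*

Following the stopping rules for the maximizing $\gamma$ does not by itself give a MIR mechanism. Many arms may have a surplus while no suitable arm needs it, and later all need it together. We cannot discard such histories as atypical, since failure is itself exponentially unlikely. Our mechanism instead keeps a diverse stock of arms and lets the multiplier adjust to that stock.

### 4.1 Finitely Many Test Functions

**Lemma 2.** *For every $\varepsilon>0$ there are $\delta\in(0,1)$ and functions $f_1,\ldots,f_G$ from states to $[\delta,1]$ such that:*

1. *$\prod_{a\in A}f_j(a)\le\Phi+\varepsilon$ for every $j$.*
2. *For every $\gamma\ge0$ there is $j$ such that each state satisfies*
$$f_j(s)\ge g(s)\qquad\text{or}\qquad(1+\gamma\mu(s))f_j(s)\ge e^\delta Pf_j(s).\tag{1}$$

The proof, a compactness argument, is in Appendix A. Put $U=\ln(1/\delta)$. Choose $\eta\in(0,\delta/3]$ with $(\Phi+\varepsilon)e^{2\eta K^2}\le\Phi+2\varepsilon$. Let $\ell_j(s)$ be $\ln(1/f_j(s))$ rounded down to a multiple of $\eta$. The *cell* of $s$ is the vector $(\ell_j(s))_j$. There are finitely many cells, even for continuous rewards.

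### 4.2 The STOCK Algorithm

The mechanism keeps a set of arms called its *stock*. If the cell of $s$ currently contains $y$ stocked arms, define
$$u(s)=\max\{0,U-\eta y\},\qquad r(s)=e^{u(s)+\eta}\,P(e^{-u})(s).$$
We think of $u$ as a price, which is high for states that are scarce in the stock.

> **Algorithm 1 (STOCK).** Start with an empty stock. Repeatedly choose one representative arm from every nonempty cell, and execute the first line that applies.
>
> 1. If a representative has $g(s_a)\le e^{-u(s_a)}$, *retire* it by removing it from the stock.
> 2. If a MIR portfolio $p$ supported on the representatives has $\sum_ap(a)r(s_a)\le e^{-\eta}$, select it for one round.
> 3. If fewer than $n$ copies of $A$ have been admitted, admit another copy to the stock.
> 4. Otherwise, switch to FINISH on all arms.

The algorithm is MIR by construction. The next lemma shows that a new copy is admitted only when its total price is high.

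**Lemma 3.** *Whenever Lines 1 and 2 do not apply, there is $j$ such that $u(s)\ge\ell_j(s)$ for every state $s$.*

*Proof.* There is $\gamma\ge0$ such that the state of every representative satisfies
$$r(s)>e^{-\eta}(1+\gamma\mu(s)).\tag{2}$$
If a MIR portfolio on the representatives exists, this follows from linear programming duality, since the minimum of $\sum_ap(a)r(s_a)$ exceeds $e^{-\eta}$. Otherwise, all representatives have negative means, and any sufficiently large $\gamma$ works.

Take the corresponding $j$ from Lemma 2. Suppose that $D=\max_s(\ell_j(s)-u(s))$ is positive. The difference depends only on the cell. A maximizing cell has $u<\ell_j\le U$, so it is nonempty. Let $s$ be the state of its representative. Since Line 1 does not apply,
$$f_j(s)\le e^{-\ell_j(s)}<e^{-u(s)}<g(s).$$
Thus the second alternative in (1) holds at $s$. Also, $e^{-u}\le e^{D+\eta}f_j$ at every state. Using $u(s)+D=\ell_j(s)$, we get
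$$r(s)\le e^{\ell_j(s)+2\eta}Pf_j(s)\le e^{2\eta-\delta}(1+\gamma\mu(s))\le e^{-\eta}(1+\gamma\mu(s)).$$
This contradicts (2). ∎

**Proof of Theorem 1, part 1.** The lower bound is Proposition 1. For the upper bound, let $y_c$ be the number of stocked arms in cell $c$, and put
$$B=\sum_c\sum_{i=0}^{y_c-1}\max\{0,U-\eta i\},\qquad Z=e^{-B}\prod_{a\text{ retired}}g(s_a).$$
We have $0\le B\le B_{\max}$ for a constant independent of $n$. Removing an arm in state $s$ lowers $B$ by at most $\min\{U,u(s)+\eta\}$. Reinserting it in state $s'$ raises $B$ by at least $u(s')$, where prices are taken before the removal. The lines of the algorithm therefore act as follows.

- Line 1 multiplies $Z$ by at most $e^\eta$.
- Line 2 multiplies $e^{-B}$, and hence $Z$, by at most $e^{-\eta}$ in expectation.
- In Line 3, Lemma 3 shows that each new arm $a$ raises $B$ by at least $\ell_j(a)-\eta(K-1)\ge\ln(1/f_j(a))-\eta K$. Thus $Z$ is multiplied by at most $\Lambda=(\Phi+\varepsilon)e^{\eta K^2}$.

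Let $N_1,N_2,N_3$ count the executions of these lines, so $N_1\le nK$ and $N_3\le n$. The process $\exp(-B-UN_1+\eta N_2)$ is a supermartingale. By Jensen's inequality, $\mathbb E[N_2]\le(B_{\max}+nKU)/\eta$. The algorithm therefore reaches Line 4 after $O(n)$ steps in expectation.

The process $Ze^{-\eta N_1}\Lambda^{-N_3}$ is also a nonnegative supermartingale, and it starts at $1$. At the switch, $N_3=n$. Lemma 1 gives
$$\Pr(\text{failure})\le e^{B_{\max}}\mathbb E[Z]\le e^{B_{\max}}e^{\eta nK}\Lambda^n\le e^{B_{\max}}(\Phi+2\varepsilon)^n.\qquad∎$$

Part 2 is proved in Appendix A.

## 5 High Noise and a Sharp Threshold

In this section, rewards are $\pm1$, and each of the $K$ means is $\Delta$ or $-\Delta$ with equal probability. First-best welfare is $\Delta(1-2^{-K})$. An arm's state is summarized by its *position* $x$, the sum of its rewards. With $\lambda=\operatorname{artanh}\Delta$,
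$$\mu(x)=\Delta\tanh(\lambda x),\qquad Pf(x)=\tfrac{1+\mu(x)}2f(x+1)+\tfrac{1-\mu(x)}2f(x-1).$$
A good arm ever descends $m$ steps with probability $e^{-2\lambda m}$, and a bad arm does so almost surely. Hence
$$g(x)=\frac{1+e^{-2\lambda}}{1+e^{2\lambda x}}\le e^{-\lambda x}\qquad(x\ge0).\tag{3}$$
In particular, $g(0)=1/(1+\Delta)$. The long-run welfare of an ex-post mechanism is therefore at most $\Delta(1-(1+\Delta)^{-K})\le K\Delta^2$.

**Theorem 2.** *Let $K^*=\ln\ln(1/\Delta)/\ln(1/\rho)$, and fix $\varepsilon\in(0,1)$. As $\Delta\to0$,*
$$\frac{\mathrm{OPT}_\infty}{\Delta}\longrightarrow\begin{cases}0&\text{if }K\le(1-\varepsilon)K^*,\\[2pt] 1&\text{if }K\ge(1+\varepsilon)K^*.\end{cases}$$

Extra arms can be ignored, so for the positive result we take $K=\lceil(1+\varepsilon)K^*\rceil$. To *mix* a positive arm and a negative arm means to select the portfolio on these two arms with posterior expected reward zero. The constants $b>0$ and $\delta\in(0,1)$ below depend only on $\varepsilon$.

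> **Algorithm 2 (LADDER).** On completion or abort, switch to FINISH.
>
> 1. Set aside $\lceil K^{0.9}\rceil$ arms, and call the others *main* arms. Pull each set-aside arm until it reaches $-1$ or $m=\lceil K^{0.8}\rceil$. Choose one that reached $m$ as the *starter*, or abort if none did.
> 2. Set $h=\lceil K^{0.1}\rceil$. Run each main arm until it leaves $[-bh,h)$, mixing it with the starter when it is negative and pulling it alone otherwise. Abort if the starter falls below $m/2$.
> 3. While $h<K^{-1/3}/\Delta$, replace $h$ by $\lfloor h/(1-\delta)\rfloor$ and run the following *phase*. Call main arms at positions at least $h$ *sponsors*. As long as some main arm lies in $[-bh,h)$, take the highest such arm. If it is nonnegative, pull it alone. Otherwise, mix it with any sponsor, or abort if there is none.

**Proof Overview of Theorem 2.** At positions of order $h$, where $1\ll h\ll1/\Delta$, the equation $Pf=(1+\gamma\mu)f$ approximates a rescaled Airy equation. Changing $\gamma$ changes only the scale, so the resulting value of an arm near zero is $\rho$ at every scale. A mechanism must survive $\Theta(\ln(1/\Delta))$ scales. Observation 1 shows that each scale carries a risk of at least about $\rho^K$.

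For the matching bound, we combine test functions for several multipliers into one supermartingale. When the arm being explored is too negative for a large multiplier, a smaller multiplier dominates the sum and absorbs the error. The threshold is where $\rho^K\ln(1/\Delta)=1$. Appendix B contains the full proof.

## 6 Conclusion and Discussion

For a fixed mix of arm types, one-arm stopping problems determine the exponent of the price of MIR. In the basic high-noise instance, a doubly logarithmic number of arms makes that price negligible.

Both results concern long-run welfare and agents who follow recommendations. The constants in Theorem 1 come from a compactness argument and may be very large. We do not bound their dependence on $\varepsilon$, or the cost of evaluating the one-arm functions. Bayesian incentive compatibility is not addressed here.

### 6.1 Open Problem: Universality of the Threshold

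The constant $\rho$ comes from a diffusion limit, while our proof uses the binary model to control the discretization. We conjecture that the threshold $\ln\ln\sigma/\ln(1/\rho)$ also holds for standard Gaussian priors with Gaussian noise of variance $\sigma^2\to\infty$.

## Appendix A. Proofs from Sections 2 and 4

**Proof of Lemma 1.** Suppose that FINISH is never stuck. Some arm has the highest posterior mean infinitely often, and is therefore pulled infinitely often. Its true mean is nonnegative, hence positive by Assumption 1. The highest posterior mean is then eventually bounded away from zero.

All posterior means are bounded along the sample path, so eventually $\epsilon_t=1/(2t)$. Every arm is thus pulled infinitely often, and $\sum_ap^t(a)X(a)\to M$. Consequently, a regular mechanism fails exactly when it gets stuck, and dominated convergence gives the welfare formula. Getting stuck requires every tape to have a negative posterior mean at or after the switch. This gives the product bound.

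It remains to show that $\mathrm{OPT}_T$ is at most the supremum of the long-run welfare of regular mechanisms. Run any MIR mechanism for $T$ rounds, then switch to FINISH. The process $\max\{0,\max_a\mu(s_a)\}$ is a submartingale, so $SW_T$ is at most its expectation at the switch.

Condition on the states at the switch. Let $a$ have the highest posterior mean, and let $\sigma$ be the first subsequent time on its tape with a negative posterior mean. By optional stopping,
$$\mu(s_a)=\mathbb E[\mu(s_\sigma);\sigma<\infty]+\mathbb E[X(a);\sigma=\infty]\le\mathbb E[M;\text{no failure}].$$
The right side is nonnegative, so taking expectations proves the claim. ∎

**Proof of Lemma 2.** Given an interval $J\subseteq[0,\infty)$, an integer $L$, and $\delta\in(0,1)$, let $w(s)=\inf_{\gamma\in J}(1+\gamma\mu(s))$. Define $f$ by backward induction on the number of observations. Set $f(s)=\max\{\delta,g(s)\}$ if $s$ has at least $L$ observations or $w(s)\le0$. Otherwise, set
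$$f(s)=\max\big\{\delta,\ \min\{g(s),\,e^\delta Pf(s)/w(s)\}\big\}.$$
Then (1) holds for every $\gamma\in J$. We show that each point of $[0,\infty]$ has a neighborhood for which we can also arrange $\prod_af(a)\le\Phi+\varepsilon$.

For finite $\gamma_0$, take $J=[\gamma_0-\delta,\gamma_0+\delta]\cap[0,\infty)$. Backward induction and dominated convergence give $f(a)\to\varphi^L_{\gamma_0}(a)$ as $\delta\to0$. Choose $L$ large and then $\delta$ small.

At infinity, take $J=[1/\delta,\infty)$. Let $q_a$ be the probability that the first nonzero posterior mean on the tape of $a$ is negative. A nonzero mean appears almost surely by Assumption 1. At states with fewer than $L$ observations, $f\to0$ where $\mu>0$, and $f\le\delta+e^\delta Pf$ where $\mu=0$. Hence
$$\limsup_{\delta\to0}f(a)\le q_a+\Pr(\mu(s_0)=\dots=\mu(s_{L-1})=0).$$
The last term vanishes as $L\to\infty$. On the other hand, $\varphi_\gamma=P\varphi_\gamma$ where $\mu=0$, and $\varphi_\gamma=1$ where $\mu\le-1/\gamma$. Thus $\liminf_{\gamma\to\infty}\varphi_\gamma(a)\ge q_a$, and $\prod_aq_a\le\Phi$.

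Take a finite subcover of $[0,\infty]$ and the smallest of the corresponding values of $\delta$. ∎

**Proof of Theorem 1, part 2.** In $nA$, we have $\|M\|_p=O(n^{1/p})$ for every fixed $p>1$. Hölder's inequality gives $\mathbb E[M;\text{failure}]\le\|M\|_p\Pr(\text{failure})^{1-1/p}$. Lemma 1 and part 1 imply $\limsup_n\mathrm{Price}(nA)^{1/n}\le\Phi$.

For the lower bound, assume $\Phi>0$ and fix any MIR mechanism. Let $\pi(t)=\Pr(\max_{a\in A}X(a)\le t)$, which is continuous at zero.

*Case 1: $\Phi>\pi(0)$.* Choose $t>0$ with $\pi(t)<\Phi$. By Proposition 1, $\mathbb E[M;\text{failure}]\ge t(\Phi^n-\pi(t)^n)$, which suffices.

*Case 2: $\Phi\le\pi(0)$.* Fix $t>0$ with $\pi(-t)>0$. Let $Q$ be the law conditioned on all means in $nA$ being at most $-t$. For each tape, put $Z_a=\sum_{k\ge0}(\mu(s_k)+t/2)^+$.

If $\bar R_k$ is the average of the first $k$ rewards, then
$$\|\mu(s_k)-X(a)\|_4\le2\|\bar R_k-X(a)\|_4=O(k^{-1/2}).$$
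On $\{X(a)\le-t\}$, the $k$th term of $Z_a$ is at most $(2/t)^3|\mu(s_k)-X(a)|^4$. By independence of the arms, $\mathbb E_Q[Z_a]$ is finite and does not depend on $n$.

Nature's draws are independent of the tapes. Thus MIR implies that, also under $Q$, the posterior means of the pulled arms have a nonnegative expected sum over any finite horizon. This sum is at most $\sum_aZ_a-tN/2$, where $N$ counts non-default pulls. The expected total number of such pulls under $Q$ is therefore at most $Cn$, for a constant $C$. In particular, failure has $Q$-probability one, and some copy $a$ of an inconclusive arm is pulled at most $C$ times in expectation.

Put $v(s)=\mathbb E[X(a)^+\mid s]$. By inconclusiveness, there is $v_0>0$, independent of $n$ and of the mechanism, with $Q(\min_{k\le4C}v(s_k)\ge v_0)\ge3/4$. By Markov's inequality, the final state of $a$ has $v\ge v_0$ with $Q$-probability at least $1/2$. Failure is determined by the observed history, so
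$$\mathbb E[M;\text{failure}]\ge\mathbb E[v(\text{final state of }a);\text{failure}]\ge\tfrac12v_0\,\pi(-t)^n.$$
Take $n$th roots, let $n\to\infty$, and then let $t\to0$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

We use the following standard facts [11]. The functions $\mathrm{Ai}$ and $\mathrm{Bi}$ span the solutions of $F''=yF$. The function $\mathrm{Ai}$ is positive on $[-2,\infty)$ and has its maximum at $-t_0$, where $t_0=1.0187\ldots$ Its derivative is negative to the right of this point, and both it and its derivative decay exponentially at $+\infty$. The function $\mathrm{Bi}$ is positive on $[0,\infty)$ and tends to infinity.

Fix $z>0$ and a bounded step function $\theta$. Consider
$$Pf(x)=\big(1+\gamma\,\theta(x/h)\,\mu(x)\big)f(x),\qquad\gamma=\frac{z^3}{2\Delta\lambda h^3}.\tag{4}$$
Equivalently,
$$h^2\big(f(x+1)-2f(x)+f(x-1)\big)+h\mu(x)\cdot h\big(f(x+1)-f(x-1)\big)=2h^2\gamma\,\theta(x/h)\mu(x)f(x).$$
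Let $h\to\infty$ and $h\Delta\to0$. For bounded $y=x/h$, we have $h\mu(x)\to0$ and $2h^2\gamma\mu(x)-z^3y\to0$ uniformly. The limiting equation is
$$F''(y)=z^3\theta(y)\,yF(y).\tag{5}$$
By the discrete Grönwall inequality, if $f(x)$ and $h(f(x+1)-f(x))$ converge at one rescaled point, they converge uniformly on bounded intervals to the corresponding $C^1$ solution $F$ and to $F'$. All limits in $h$ below refer to this regime. They hold uniformly over the scales we use as $\Delta\to0$.

### B.2 Below the Threshold

Fix a small $\xi>0$. For small $\delta>0$, the function $F=\mathrm{Ai}-\delta\,\mathrm{Bi}$ is positive and concave on $[-2,0]$. It attains its maximum over $[-2,\infty)$ near $-t_0$, and $F(0)$ exceeds $\rho-\xi$ times this maximum. It also has a first positive zero, which is simple.

Let $\tilde f$ solve (4) with $z=1$, $\theta\equiv1$, $\tilde f(0)=F(0)$ and $\tilde f(1)=F(1/h)$. Let $x_1$ be the first positive integer with $\tilde f(x_1)\le0$, and let $-L$ maximize $\tilde f$ on $[-2h,x_1]$. Define
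$$f(x)=\begin{cases}1&x<-L,\\ \tilde f(x)/\tilde f(-L)&-L\le x<x_1,\\ 0&x\ge x_1.\end{cases}$$
Then $0\le f\le1$ and $Pf\ge(1+\gamma\mu)f$. Indeed, at $-L$ and $x_1-1$, the modification only increases a neighboring value. To the left of $-L$ we have $Pf=1$ and $\mu<0$, and from $x_1$ onward we have $f=0$.

By B.1, there are constants $0<c<C$ such that $f\ge\rho-\xi$ on $x\le ch$ and $f=0$ on $x\ge Ch$. Suppose that all positions are at most $ch$ at some stopping time. Observation 1 and optional stopping show that, with conditional probability at least $(\rho-\xi)^K$, no arm subsequently reaches $Ch$.

If an arm does reach it, repeat the argument at scale $\lceil(Ch+1)/c\rceil$. There are $\Omega(\ln(1/\Delta))$ such scales between $\Delta^{-1/4}$ and $\Delta^{-1/2}/C$. Therefore
$$\Pr(\text{some arm ever reaches }\Delta^{-1/2})\le\exp\big(-\Omega((\rho-\xi)^K\ln(1/\Delta))\big).$$
For $K\le(1-\varepsilon)K^*$ and sufficiently small $\xi$, this tends to zero. Every round's expected reward is then at most $\mu(\Delta^{-1/2})+o(\Delta)=o(\Delta)$, uniformly over MIR mechanisms and rounds.

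### B.3 Test Functions for LADDER

Fix $\xi\in(0,1)$. From now on, let
$$\theta(y)=\begin{cases}1&y\ge1,\\0&0\le y<1,\\1+\xi&y<0.\end{cases}$$
The middle interval represents arms pulled alone. The factor $1+\xi$ provides slack. Let $\Psi_z$ be the solution of (5) that equals $\mathrm{Ai}(zy)/\mathrm{Ai}(z)$ for $y\ge1$.

**Lemma 4.** *The function $\Psi_z$ has a largest critical point $-\beta(z)<0$, and is positive and decreasing on $[-\beta(z),\infty)$. Let $F_z=\Psi_z/\Psi_z(-\beta(z))$ on this interval, and let $F_z=1$ to its left. Then:*

1. *$\beta$ is continuous and strictly decreasing.*
2. *$F_z(1)$ is non-increasing in $z$.*
3. *$F_z(0)<(1+\xi)\rho$ for small $z$, and $F_z(0)\to1$ as $z\to\infty$.*

*Proof.* Let $\kappa(z)=-\mathrm{Ai}'(z)/\mathrm{Ai}(z)>0$, so $\kappa'=\kappa^2-z$. The function $\mathrm{Ai}'(z)^2-z\,\mathrm{Ai}(z)^2$ has derivative $-\mathrm{Ai}(z)^2$ and tends to zero. It is therefore positive, and $\kappa'>0$.

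Let $Y_0,Y_1$ solve $Y''=-tY$ with initial value and derivative $(1,0)$ and $(0,1)$, respectively. Concavity and integration give $Y_0\ge1-t^3/6>0$ and $Y_1'\ge1-t^3/3>0$ on $[0,t_0]$. Their Wronskian is $1$, so $(-Y_0'/Y_1')'=t/(Y_1')^2$.

Since $Y_0+\kappa(0)Y_1=\mathrm{Ai}(-t)/\mathrm{Ai}(0)$, the ratio $-Y_0'/Y_1'$ increases from $0$ to $\kappa(0)$ on $[0,t_0]$. For $0\le v\le\kappa(0)$, the function $Y_0+vY_1$ consequently has a unique critical point $t(v)$ there. This point is its maximizer, and is continuous and strictly increasing in $v$. The maximum $H(v)$ is continuous, with $H(0)=1$ and $H(\kappa(0))=1/\rho$.

The function $\Psi_z$ is linear on $[0,1]$, with slope $-z\kappa(z)$. For $y\le0$, put $\alpha=(1+\xi)^{1/3}$ and $t=-\alpha zy$. Then
$$\Psi_z(y)=(1+z\kappa(z))\,Y_0(t)+\alpha^{-1}\kappa(z)\,Y_1(t).\tag{6}$$
The ratio of the coefficients is $v(z)=1/(\alpha(z+1/\kappa(z)))$. Since $(z+1/\kappa)'=z/\kappa^2$, it decreases strictly from $\kappa(0)/\alpha$ to $0$. Thus $\beta(z)=t(v(z))/(\alpha z)$, proving part 1.

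The quantity $1/F_z(1)$ is the maximum of (6) over $t\in[0,t_0]$. Both coefficients increase with $z$, proving part 2. Finally, $F_z(0)=1/H(v(z))$ and $H(\kappa(0)/\alpha)\ge1/(\alpha\rho)$, which gives part 3. ∎

**Constants.** Choose $z_0<z_G$ with $F_{z_0}(0)<(1+\xi)\rho$ and $F_{z_G}(0)>1/(1+\xi)$. Because $F_z'(-\beta(z))=0$, we have $F_z(-\beta(z)+d)=1-O(d^2)$ uniformly for $z\in[z_0,z_G]$.

Under refinement of a partition $z_0<z_1<\dots<z_G$, the squared increments of $\beta$ have a sum tending to zero. We can therefore fix a partition and numbers $R_i$ such that
$$R_i>1/F_{z_i}(-\beta(z_{i+1})),\qquad\prod_{i<G}R_i\le1+\xi.$$
Finally, choose $\delta>0$ so small that
$$\delta<\xi F_{z_0}(1),\qquad F_{z_0}\big(-(1-\delta)^2\beta(z_0)\big)>1/(1+\xi).\tag{7}$$
Run LADDER with this $\delta$ and with $b=(1-\delta)\beta(z_0)$.

**Discrete functions.** Fix a phase with parameter $h$, and let $\gamma_j$ correspond to $z_j$ in (4). For $x\ge h-1$, put
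$$\psi_j(x)=\mathbb E_x\Big[\mathbf 1\{\sigma<\infty\}\prod_{l<\sigma}(1+\gamma_j\mu(x_l))^{-1}\Big],$$
where $\sigma$ is the first time the tape reaches $h-1$. This solves (4) for $x\ge h$. Extend it to all integers using (4).

The rescaled functions $\psi_j$ and their slopes converge to $\Psi_{z_j}$ and $\Psi_{z_j}'$. To see this, note that $\psi_j(h-1)=1$ and $0\le\psi_j\le1$ to the right of $h-1$. The scaled slope at $h-1$ is bounded. Otherwise, dividing by it and applying B.1 would give a nonzero solution of (5) that vanishes on $[1,\infty)$. Every subsequential limit is thus a solution that is bounded on $[1,\infty)$ and equals $1$ at $1$. The only such solution is $\Psi_{z_j}$.

Let $L_j$ be the least $L\ge0$ with $\psi_j(-L-1)\le\psi_j(-L)$. Since $\Psi_{z_j}''(-\beta(z_j))<0$, we have $L_j/h\to\beta(z_j)$. Define $f_j=\psi_j/\psi_j(-L_j)$ on $x\ge-L_j$, and $f_j=1$ elsewhere.

The rescaled $f_j$ converge to $F_{z_j}$ uniformly on $y\le1$. For small $\Delta$, they take values in $(0,1]$ and are non-increasing on $x\le h$. Also, $L_0>bh$ and $L_0>\dots>L_G>0$. Equation (4) holds for $f_j$ at $x>-L_j$, while $Pf_j\le f_j$ at $x\le-L_j$.

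For $j>i$, the definition gives $\psi_j\le\psi_i$ on $x\ge h$. Together with Lemma 4(2), this yields
$$f_j(x)\le(1+o(1))f_i(x)\qquad\text{uniformly for }x\ge h.\tag{8}$$

### B.4 The Risk in One Phase

Let $k=K-\lceil K^{0.9}\rceil$ be the number of main arms.

**Lemma 5.** *For small $\Delta$, LADDER aborts in any given phase with probability at most $C_\xi((1+\xi)^4\rho)^k$.*

*Proof.* Let $V_j$ be the product of $f_j$ over the main arms. Define
$$c=\frac{\xi z_0^3}{Gz_G^3},\qquad w_0=1,\qquad w_{i+1}=cR_i^{-k}w_i,\qquad W=\sum_{j=0}^Gw_jV_j.$$

*Step 1: $W$ is a supermartingale during the phase.* Pulling an arm in $[0,h)$ alone preserves every $V_j$ in expectation.

Consider a mixed round whose negative arm is at $x$. Let $q$ be the sponsor's probability times its posterior mean. The corresponding product for the negative arm is $-q$. Let $i$ be the largest index with $x>-L_i$, which exists because $x\ge-bh$. The expected change in $V_j$ is $-\xi\gamma_jqV_j$ for $j\le i$, and at most $\gamma_jqV_j$ for $j>i$.

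If $i=G$, we are done. Otherwise, every main arm is either a sponsor or at a position at most $x\le-L_{i+1}$. For $j>i$, we have $f_j\le R_if_i$ at all these positions. For sponsors this follows from (8), and for the other arms it follows from the choice of $R_i$. Therefore
$$\sum_{j>i}w_j\gamma_jV_j\le Gw_{i+1}\gamma_GR_i^kV_i=\xi\gamma_0w_iV_i\le\xi\gamma_iw_iV_i.$$
The negative drift of term $i$ absorbs all positive drifts.

*Step 2: the value at the start of the phase.* The process $V_0$, formed with this phase's $f_0$, is a supermartingale at all earlier times. In Line 2, main arms are pulled only where $Pf_0\le f_0$. In earlier phases, all portfolios either pull an arm in $[0,h)$ or have mean zero and use only positions where $Pf_0\le(1+\gamma_0\mu)f_0$. Hence, at the start of the phase,
$$\mathbb E[V_0;\text{the phase is reached}]\le f_0(0)^k\le((1+\xi)\rho)^k.$$

At that time, each main arm has $x\ge(1-\delta)h$ or $x<-(1-\delta)^2\beta(z_0)h$. We claim that $f_j(x)\le(1+\xi)f_0(x)$ for every $j$. For negative $x$, use the second inequality in (7). For $x\ge h$, use (8). For $y=x/h\in[1-\delta,1]$, linearity on $[0,1]$ and Lemma 4 give
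$$F_{z_j}(y)\le F_{z_j}(1)+\delta\le F_{z_0}(1)+\delta<(1+\xi)F_{z_0}(y).$$
Thus $W\le(G+1)(1+\xi)^kV_0$ at the start of the phase.

*Step 3: the value at an abort.* At an abort, all main arms are negative. Then
$$W\ge w_Gf_G(0)^k\ge c^G(1+\xi)^{-2k}.$$
The maximal inequality for nonnegative supermartingales proves the lemma, with $C_\xi=(G+1)c^{-G}$. ∎

### B.5 Above the Threshold

LADDER is MIR by construction. It is regular because each tape tends to $+\infty$ or $-\infty$, and within each stage the arm being run is pulled with probability bounded away from zero.

In Line 1, positions have nonnegative drift until they reach $-1$. Each set-aside arm therefore reaches $m$ with probability at least $1/(m+1)$. A starter exists with probability $1-o(1)$.

In Line 2, a pull increases $x^2$ by $1+2x\mu(x)\ge1$ in expectation. The main arms thus receive $O(K^{1.2})$ pulls in expectation. In every mix, the starter has probability at most $1/2$, since $m/2\ge bh$. It therefore also receives $O(K^{1.2})$ pulls in expectation. Its drift is nonnegative, so Kolmogorov's inequality bounds the probability of falling below $m/2$ by $O(K^{1.2}/m^2)=o(1)$.

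There are $O(\ln(1/\Delta))$ phases. We have $k=(1+\varepsilon-o(1))K^*$ and $\rho^{K^*}=1/\ln(1/\Delta)$. For sufficiently small $\xi$, Lemma 5 shows that the probability of an abort in any phase is $o(1)$.

The last phase has $h=\Theta(K^{-1/3}/\Delta)$. Each main tape never falls below $-bh$ with probability at least $\frac12(1-e^{-2\lambda bh})=\Omega(K^{-1/3})$. By independence, $\Omega(K^{2/3})$ tapes have this property with probability $1-o(1)$. If there is no abort, all these arms end the last phase at positions at least $h$.

By (3), with probability $1-o(1)$ the states at the switch satisfy $\prod_ag(s_a)\le\exp(-\Omega(K^{1/3}))$. Lemma 1 shows that LADDER fails with probability $o(1)$. When it does not fail, $M=\Delta$. Its long-run welfare is therefore $(1-o(1))\Delta$. ∎
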